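# The price of distribution obliviousness for bandits with stochastically ordered arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit algorithm is *distribution oblivious* if it is told nothing about the supports, tails or gaps of the arms. For mean–CVaR objectives, such algorithms are known to lose exponential error decay under heavy tails, and to admit no PAC guarantee. We determine what they must pay when one arm stochastically dominates the others, with no moment assumptions. With a fixed budget, a rank-based algorithm attains the optimal worst-case error exponent up to a universal constant, for any number of arms. For two close arms at high confidence, obliviousness multiplies the required budget by exactly 4, or by exactly 2 under likelihood ratio ordering. In the latter case we also find the order of the budget at every confidence level. In the PAC framework, we find the exact asymptotic sample complexity of selecting an undominated arm among arbitrary distributions. For small gaps, it equals the complexity of an algorithm that is told the true exponential family.

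## 1 Introduction

In best arm identification, a learner samples from $K$ unknown loss distributions and then names the best one. Most guarantees for this problem require a known parametric family, support or moment bound. Kagrecha, Nair and Jagannathan (2019) asked what can be done without such knowledge, when arms are judged by a combination of the mean and the Conditional Value at Risk (CVaR). With $T$ pulls, their algorithms err with probability $O(\exp(-\gamma T^{1-q}))$. They left open tighter bounds, lower bounds that reflect what the algorithm knows, and the PAC framework.

For unrestricted instances, the answers are negative. An algorithm that is consistent on all instances cannot have exponentially small error when the best arm has a power-law tail (Kagrecha et al., 2022). No finite sample can certify which arm has the smallest mean (Glynn and Juneja, 2015).

Both obstructions use distribution functions that cross far out in the tail. In many standard models they never cross. Examples are arms with a common additive noise, positive multiples of a common positive variable, and natural one-parameter exponential families. One arm then stochastically dominates the rest, and is optimal for every mean–CVaR objective. We ask what it costs to know *only* this.

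Our answer is in terms of a separation $h$ between arms, a one-sided version of the squared Hellinger distance. Write $L=\log(1/\delta)$, where $\delta$ is the allowed error probability. For two arms, as $h\to0$ with $L\gg\log(1/h)$, we obtain these minimax budgets.

| Knowledge of the algorithm | Budget |
|---|---|
| Both distributions, but not which arm has which | $(1+o(1))L/h$ |
| Only that the likelihood ratio is monotone | $(2+o(1))L/h$ |
| Only that one arm dominates | $(4+o(1))L/h$ |

One algorithm, with no tuning parameter, attains the last two rows and extends to $K$ arms. For monotone likelihood ratios, we show that the budget is of order $(L+\sqrt{L\log(1/h)})/h$ at all confidence levels. Our PAC result needs no assumption on the arms at all.

Section 2 introduces the main statistic and its concentration. Sections 3 and 4 treat the fixed budget and PAC frameworks, and Section 5 concludes. Proofs are in the appendices.

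**Related Literature**

Successive rejects is due to Audibert et al. (2010), and Carpentier and Locatelli (2016) proved its worst-case optimality. Barrier et al. (2023) and Wang et al. (2023) express its error through Cramér rate functions, which vanish on the side of a heavy tail. Yu et al. (2018) and Agrawal et al. (2021) handle heavy tails given a moment bound. Cho and Kallus (2026) instead relax the error guarantee to an asymptotic one. For regret, see Ashutosh et al. (2021) and Genalti and Metelli (2026) on unknown tails, and Chan (2020) on unknown exponential families.

The closest oblivious methods compare quantiles or empirical distribution functions (see Howard and Ramdas, 2022). They already give exponential decay for ordered arms: the Kolmogorov–Smirnov guarantee has an exponent of order $\kappa^2$, where $\kappa$ is the Kolmogorov distance. This can be arbitrarily smaller than $h$. Our contribution is the optimal rate, the sharp constants and the matching lower bounds.

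Our statistic is classical in order-restricted inference (Brunk et al., 1966; Dykstra et al., 1995). We analyse it with the concave majorant combinatorics of Sparre Andersen (1954) and Spitzer (1956). A square-root logarithm also appears in Gaussian testing against the monotone cone (Wei et al., 2019). Our changes of measure follow Kaufmann et al. (2016). Section 4 follows the approach of Garivier and Kaufmann (2016) and Degenne and Koolen (2019), who assume a known exponential family.

**Preliminaries**

Observations are real-valued losses. We write $P\preceq Q$ if the distribution functions satisfy $F_P\ge F_Q$. If also $P\neq Q$, we say that $P$ *dominates* $Q$. We write $P\preceq_{\rm lr}Q$ if $dQ/dP$, with values in $[0,\infty]$, has a non-decreasing version. This implies $P\preceq Q$.

With $Pg=\int g\,dP$, define the *separation*
$$h(P,Q)=1-\inf_g\tfrac12\big(Pg+Q(1/g)\big),$$
where $g:\mathbb R\to(0,\infty)$ ranges over non-decreasing functions.

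**Lemma 1.**

1. If $P\preceq_{\rm lr}Q$, then $h(P,Q)=1-\int\sqrt{dP\,dQ}$.
2. For any $P,Q$, we have $h(P,Q)\ge\kappa^2/2$, where $\kappa=\sup_x(F_P(x)-F_Q(x))$.
3. Let $f$ be non-decreasing, with $P|f|^p,Q|f|^p\le V$ for some $p\in(1,2]$. If $\Delta=Qf-Pf>0$, then $h(P,Q)\ge(\Delta/4)^{p/(p-1)}V^{-1/(p-1)}$.

Part 3 covers the objective $\xi_1\,\mathrm{mean}+\xi_2\,\mathrm{CVaR}_\alpha$. Its gap is at most $Qf-Pf$ for $f(x)=\xi_1x+\xi_2(x-v)^+/(1-\alpha)$, where $v$ is the $\alpha$-quantile of $P$.

## 2 Concentration of the Isotonic Likelihood Ratio

Given samples $x=(x_1,\dots,x_n)$ and $y=(y_1,\dots,y_m)$, put $N=n+m$ and $w=n/N$. Define
$$Z(x,y)=\max_\pi\ \sum_{i=1}^n\log\frac{\pi(x_i)}{w}+\sum_{j=1}^m\log\frac{1-\pi(y_j)}{1-w},$$
where $\pi:\mathbb R\to[0,1]$ is non-increasing. Thus $Z$ measures how well a small loss predicts membership of the first sample. It depends only on ranks. After sorting, the pool-adjacent-violators algorithm computes it in linear time.

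**Theorem 1.** Let $x$ and $y$ be independent i.i.d. samples from $P$ and $Q$.

(a) If $Q\preceq P$, then $\mathbb E e^{\theta Z}\le e\,(N+1)^{2/(1-\theta)}$ for every $\theta\in(0,1)$.

(b) If $n=m$, then $\mathbb E e^{-Z}\le e^{-n\,h(P,Q)}$.

The proof is in Appendix B. Although $Z$ optimizes over an infinite-dimensional class, the bound in (a) is only polynomial in $N$.

## 3 Distribution oblivious algorithms with a fixed budget

An instance is a tuple $\nu=(\nu_1,\dots,\nu_K)$ of distributions. In this section we assume the following condition.

**D.** One arm, labeled 1 in the analysis, dominates every other arm.

Let $p_e$ be the probability of returning a different arm. Sort the separations $h(\nu_1,\nu_a)$, $a\ne1$, as $0<h_{[2]}\le\dots\le h_{[K]}$, and put
$$H=\max_{2\le k\le K}\frac{k}{h_{[k]}},\qquad \overline{\log}K=\frac12+\sum_{k=2}^K\frac1k .$$

### 3.1 Algorithms

Write $Z_{ba}$ for $Z(\text{samples of }b,\ \text{samples of }a)$. It is the evidence against $\nu_a\preceq\nu_b$. We use it in place of the estimates in successive rejects.

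**Algorithm 1** (budget $T>K$). Start with all arms active. For $k=K,K-1,\dots,2$:

1. Bring the number of pulls of each active arm to $n_k=\lceil (T-K)/(k\,\overline{\log}K)\rceil$.
2. Reject an active arm $a$ that maximizes $\max_{b\ne a,\ b\text{ active}}Z_{ba}$.

Return the surviving arm.

The algorithm makes $2n_2+\sum_{k\ge3}n_k\le T$ pulls.

### 3.2 Performance evaluation

**Theorem 2.** Let $E=(T-K)/(2H\,\overline{\log}K)$ and $\ell=\log(T+1)$. Under condition **D**, Algorithm 1 satisfies
$$p_e\le 2K^3\exp\big(-E+2\sqrt{E\ell}\big).$$
If $K=2$ and $\nu_1\preceq_{\rm lr}\nu_2$, then
$$p_e\le 3\exp\big(-2E+4\sqrt{E\ell}\big).$$

The proof is in Appendix C. We note three consequences.

First, by Lemma 1(3), the exponent depends on the gap and the moment bound as it does for algorithms that are told $p$ and $V$. It can also be much better. For Pareto arms of shape $s>0$ with scales $1$ and $1+\Delta$, we have $h=1-(1+\Delta)^{-s/2}$. The exponent is then of order $\Delta$, whereas $\kappa^2$ is of order $\Delta^2$.

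Second, the exponent is worst-case optimal up to a universal constant. For every algorithm and all large $T$, Carpentier and Locatelli (2016) give a Bernoulli instance with $p_e\ge\frac16\exp(-400T/(H_1\log K))$, where $H_1$ is the sum of the inverse squared gaps. These instances satisfy **D**, and $H\le4H_1$ by Lemma 1(2).

Third, one can insure against the failure of **D**. Take $\log T\ll s(T)\ll T$ and run Algorithm 1 on half the budget. Keep its output $b$ unless some first-phase statistic $Z_{ab}$ exceeds $s(T)$. In that case, run the algorithm of Kagrecha et al. (2019) on the other half. By Theorem 1(b), an arm $b$ with $\nu_b\not\preceq\nu_a$ for some $a$ is kept with exponentially small probability. So their guarantee at budget $T/2$ survives, up to an exponentially small term. Under **D**, Theorem 1(a) bounds the added error by $Ke^{-(1-o(1))s(T)}$.

### 3.3 Comparison with the non-oblivious setting

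Let $K=2$. Let $T_{\rm st}(h,\delta)$ be the least budget at which some algorithm has $p_e\le\delta$ on all instances that satisfy **D** with separation at least $h$. The algorithm may be adaptive, randomized, and tuned to $h$ and $\delta$. Define $T_{\rm lr}$ in the same way for likelihood ratio ordered pairs. Define $T_0$ like $T_{\rm st}$, except that the algorithm is told the unordered pair of distributions.

**Theorem 3.**

(a) As $h\to0$ and $L/\log(1/h)\to\infty$,
$$T_0\sim L/h,\qquad T_{\rm lr}\sim 2L/h,\qquad T_{\rm st}\sim4L/h .$$
Algorithm 1 attains the last two.

(b) For all $h\le1/256$ and $\delta\le1/16$, up to universal constants,
$$T_0\asymp\frac Lh,\qquad T_{\rm lr}\asymp\frac{L+\sqrt{L\log(1/h)}}{h}.$$
The latter is attained by a rank test that is told neither $h$ nor $\delta$.

So at fixed $\delta$, the price of obliviousness under likelihood ratio ordering grows as $\sqrt{\log(1/h)}$. At high confidence, it falls to 2. The proof is in Appendix D.

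The separation also governs each individual pair of arms.

**Theorem 4.** Suppose an algorithm has $p_e\to0$ on every two-armed instance satisfying **D**. If $P$ dominates $Q$, then the larger of its error probabilities on $(P,Q)$ and $(Q,P)$ is at least $(1-h(P,Q))^{2T}e^{-o(T)}$.

On every pair with $h\le1/2$, the exponent of Algorithm 1 is therefore within a universal constant of the best possible. The proof is in Appendix E.

## 4 Distribution oblivious algorithms in the PAC framework

We now drop condition **D**. An algorithm stops after a random number $\tau$ of pulls and returns an arm. It is *$\delta$-sound* if, on every instance, it returns a dominated arm with probability at most $\delta$. When **D** holds, every arm but the best is dominated, so this is the usual guarantee, for all mean–CVaR objectives at once.

For $u,v\ge0$, with the convention $0\cdot\infty=0$, define
$$J(P,Q;u,v)=\inf_{Q'\preceq P'}\ u\,\mathrm{KL}(P,P')+v\,\mathrm{KL}(Q,Q'),$$
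$$I(\nu)=\max_b\ \sup_{w}\ \min_{a\ne b}J(\nu_b,\nu_a;w_b,w_a),$$
where $w$ ranges over probability vectors. We have $I(\nu)>0$ whenever the arm distributions are distinct.

**Algorithm 2.** Put $m=\lceil\sqrt L\rceil$ and
$$\gamma(N)=(1+1/m)\big(\log(eK/\delta)+(2m+5)\log(N+1)\big).$$

1. Pull each arm $m$ times. For the empirical instance $\hat\nu$, find $(\hat b,\hat w)$ attaining $I(\hat\nu)$ to within $1/m$.
2. For $s=1,2,\dots$, bring the number of pulls of each arm $a$ to $N_a=m+\lceil s(\hat w_a+1/m)\rceil$. If some $b$ has $Z_{ba}\ge\gamma(N_a+N_b)$ for all $a\ne b$, stop and return $b$.

**Theorem 5.** Algorithm 2 is $\delta$-sound. On every instance $\nu$,
$$\lim_{\delta\to0}\frac{\mathbb E\tau}{\log(1/\delta)}=\frac1{I(\nu)}.$$
Every family of $\delta$-sound algorithms has $\liminf_{\delta\to0}\mathbb E\tau/\log(1/\delta)\ge1/I(\nu)$.

For a known natural exponential family $(R_\vartheta)$ with best arm $b$, the optimal constant of Garivier and Kaufmann (2016) is $1/I_{\rm fam}$, where
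$$I_{\rm fam}(\nu)=\sup_w\min_{a\ne b}\inf_\vartheta\ w_b\mathrm{KL}(\nu_b,R_\vartheta)+w_a\mathrm{KL}(\nu_a,R_\vartheta).$$

**Corollary 1.** In a non-degenerate natural exponential family, let $\nu_a=R_{\vartheta_0+tu_a}$, where $\vartheta_0$ is an interior parameter and the smallest $u_a$ is unique. Then $I(\nu)/I_{\rm fam}(\nu)=1-O(t^2)$ as $t\downarrow0$.

Thus, for small gaps, not knowing the family is free in the PAC framework. Both results are proved in Appendix F.

## 5 Concluding Remarks

When one arm dominates, obliviousness costs only a constant factor at high confidence, however heavy the tails. Our fixed budget constants are sharp only for two close arms, and the sharp constant for $K>2$ remains open. So does the order of $T_{\rm st}$ at moderate confidence. When distribution functions cross, Algorithm 2 certifies only that its output is undominated. It does not certify mean–CVaR optimality, which is impossible without tail information.

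## References

- Agrawal, Koolen, Juneja (2021). Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.
- Ashutosh, Nair, Kagrecha, Jagannathan (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. *AISTATS*.
- Audibert, Bubeck, Munos (2010). Best arm identification in multi-armed bandits. *COLT*.
- Barrier, Garivier, Stoltz (2023). On best-arm identification with a fixed budget in non-parametric multi-armed bandits. *ALT*.
- Brunk, Franck, Hanson, Hogg (1966). Maximum likelihood estimation of the distributions of two stochastically ordered random variables. *JASA*.
- Carpentier, Locatelli (2016). Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Chan (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.*
- Cho, Kallus (2026). Exploration in the limit. arXiv:2601.00084.
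- Degenne, Koolen (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Dykstra, Kochar, Robertson (1995). Inference for likelihood ratio ordering in the two-sample problem. *JASA*.
- Garivier, Kaufmann (2016). Optimal best arm identification with fixed confidence. *COLT*.
- Genalti, Metelli (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.
- Glynn, Juneja (2015). Selecting the best system and multi-armed bandits. arXiv:1507.04564.
- Howard, Ramdas (2022). Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*.
- Kagrecha, Nair, Jagannathan (2019). Distribution oblivious, risk-aware algorithms for multi-armed bandits with unbounded rewards. *NeurIPS*.
- Kagrecha, Nair, Jagannathan (2022). Statistically robust, risk-averse best arm identification in multi-armed bandits. *IEEE Trans. Inf. Theory*.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *JMLR*.
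- Sparre Andersen (1954). On the fluctuations of sums of random variables II. *Math. Scand.*
- Spitzer (1956). A combinatorial lemma and its application to probability theory. *Trans. AMS*.
- Wang, Tzeng, Proutiere (2023). Best arm identification with fixed budget: a large deviation perspective. *NeurIPS*.
- Wei, Wainwright, Guntuboyina (2019). The geometry of hypothesis testing over convex cones. *Ann. Statist.*
- Yu, Shao, Lyu, King (2018). Pure exploration of multi-armed bandits with heavy-tailed payoffs. *UAI*.

## A Properties of the Separation (Proof of Lemma 1)

**1.** Pointwise, $\frac12(g\,dP+dQ/g)\ge\sqrt{dP\,dQ}$. Let $g_R$ be $\sqrt{dQ/dP}$ clipped to $[1/R,R]$. For $g=g_R$, the left side is at most $\frac12(dP+dQ)$ and tends to the right side as $R\to\infty$. Apply dominated convergence.

**2.** Let $\kappa_x=F_P(x)-F_Q(x)>0$, and restrict $g$ to functions of $\mathbf 1\{X>x\}$. By part 1, $1-h$ is at most the Hellinger affinity of two Bernoulli laws at total variation distance $\kappa_x$. This is at most $\sqrt{1-\kappa_x^2}\le1-\kappa_x^2/2$.

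**3.** Let $\psi$ clip to $[-1,1]$. Checking the three ranges of $y$ gives $e^{\psi(y)}\le1+y+|y|^p$. Taking $g=e^{\psi(tf)}$ yields $h\ge t\Delta/2-t^pV$. Choose $t^{p-1}=\Delta/(4V)$. ∎

## B Concentration (Proof of Theorem 1)

**Part (a).** Write $x_i=F_P^{-1}(U_i)\ge F_Q^{-1}(U_i)$ and $y_j=F_Q^{-1}(V_j)$, with independent uniform variables $U_i,V_j$. Since $\pi$ and $\pi\circ F_Q^{-1}$ are non-increasing, $Z(x,y)\le Z(U,V)$.

Sort the uniform variables, and label the $U_i$ by 1 and the $V_j$ by 0. The labels are distributed as i.i.d. Bernoulli$(w)$ variables $B_1,\dots,B_N$ conditioned on having sum $n$. This event has probability at least $1/(N+1)$, because $n$ is a mode. Hence $\mathbb Ee^{\theta Z}\le(N+1)\,\mathbb Ee^{\theta Z'}$, where the $B_i$ are now unconditioned and
$$Z'=\sup_{1>\pi_1\ge\dots\ge\pi_N>0}\ \sum_i\Big[B_i\log\frac{\pi_i}{w}+(1-B_i)\log\frac{1-\pi_i}{1-w}\Big].$$

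To break ties, put $W_i=B_i+\zeta_i/N^2$, with independent $\zeta_i$ uniform on $(0,1)$. The faces of the least concave majorant of the partial sums of $W$ cut $\{1,\dots,N\}$ into consecutive blocks. Almost surely:

- (i) the block averages of $W$ strictly decrease;
- (ii) every proper prefix of a block has a smaller $W$-average than the block.

Distinct averages of $B$ differ by at least $1/N^2$, so (ii) holds weakly for $B$.

A block of length $k$ and $B$-average $\bar B$ contributes
$$\sum_i(B_i-\bar B)\log\frac{\pi_i}{1-\pi_i}+\sum_i\Big[\bar B\log\frac{\pi_i}{w}+(1-\bar B)\log\frac{1-\pi_i}{1-w}\Big].$$
The first sum is nonpositive, by (ii) and summation by parts. The second is at most $Y=k\,\mathrm{kl}(\bar B,w)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. For a fixed block, Chernoff's bound gives $\mathbb P(Y>y)\le2e^{-y}$. Therefore $\mathbb Ee^{\theta Y}\le c:=1+2\theta/(1-\theta)$.

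Now sum over the possible block lengths $k_1,\dots,k_r$. Almost surely, exactly one cyclic rotation of a fixed block satisfies (ii), namely the one starting after the maximum of its centered partial sums. As $Y$ is rotation invariant, $\mathbb E[e^{\theta Y};\text{(ii)}]\le c/k$. The sum over lengths is invariant under permuting the $r$ independent blocks, and exactly one order satisfies (i). Hence
$$\mathbb Ee^{\theta Z'}\le\sum_r\frac1{r!}\sum_{k_1+\dots+k_r=N}\ \prod_{j=1}^r\frac c{k_j}.$$
This is the coefficient of $z^N$ in $\exp(c\sum_kz^k/k)=(1-z)^{-c}$, so it is at most $z^{-N}(1-z)^{-c}$. Taking $z=N/(N+1)$ bounds it by $e(N+1)^c$. Finally, $c+1=2/(1-\theta)$.

**Part (b).** For non-decreasing $g>0$, the choice $\pi=1/(1+g)$ gives
$$e^{-Z}\le\prod_i\frac{1+g(x_i)}2\ \prod_j\frac{1+1/g(y_j)}2. \tag{1}$$
By independence and the AM–GM inequality, the right side has expectation at most $\big(\frac12+\frac14(Pg+Q(1/g))\big)^{2n}$. The infimum over $g$ is $(1-h/2)^{2n}\le e^{-nh}$. ∎

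## C Error Bounds (Proof of Theorem 2)

Draw an infinite sample from each arm in advance. In phase $k$, define $Z_{ba}$ from the first $n_k$ samples, whether or not the arms are active. Both bounds are trivial if $\ell\ge E$. Otherwise set $\theta=1-\sqrt{\ell/E}$.

Suppose arm 1 is rejected when $k$ arms are active. Some active arm $a$ has $h(\nu_1,\nu_a)\ge h_{[k]}$, and the rejection rule gives $Z_{b1}\ge Z_{1a}$ for some $b$. For fixed $(k,a,b)$, the Markov, Cauchy–Schwarz and Jensen inequalities and Theorem 1 give
$$\mathbb P(Z_{b1}\ge Z_{1a})\le\big(\mathbb Ee^{\theta Z_{b1}}\big)^{1/2}\big(\mathbb Ee^{-Z_{1a}}\big)^{\theta/2}\le\sqrt e\,\exp\Big(\frac{\ell}{1-\theta}-\theta E\Big).$$
Here we used $2n_k\le T$ and $n_kh_{[k]}/2\ge E$. Summing over at most $K^3$ triples proves the first bound.

For the second, let $P=\nu_1$, $Q=\nu_2$ and $n=n_2$, and take $g=g_R$ from Appendix A. Put
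$$A=\Big(\frac{1+g}2\Big)^\theta,\qquad B=\Big(\frac{1+1/g}2\Big)^\theta .$$
Let $\tilde P$ and $\tilde Q$ be the probability laws proportional to $A\,dP$ and $B\,dQ$. By (1),
$$p_e\le\mathbb Ee^{\theta(Z_{21}-Z_{12})}\le(PA\cdot QB)^n\ \mathbb E_{\tilde P,\tilde Q}\,e^{\theta Z_{21}}.$$
The ratio $d\tilde Q/d\tilde P$ is proportional to $(dQ/dP)\,g^{-\theta}$, a non-decreasing function of $dQ/dP$. So the tilted arms are still ordered, and Theorem 1(a) bounds the last expectation by $e\cdot e^{2\ell/(1-\theta)}$.

By Jensen's inequality and the computation after (1),
$$\limsup_{R\to\infty}(PA\cdot QB)^n\le e^{-\theta nh}\le e^{-2\theta E}.$$
Substituting $\theta$ completes the proof. ∎

## D The Price of Obliviousness (Proof of Theorem 3)

An algorithm that knows the pair can pull each arm $n$ times and compare the sums of $\log g$. Its error is at most $(Pg\cdot Q(1/g))^n$, which is at most $e^{-2nh}$ for a near-optimal $g$. Thus $T_0\le L/h+2$.

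### D.1 Sharp constants

The other upper bounds in (a) follow from Theorem 2, because $E\ge(T-2)h/4$, and $\ell=o(L)$ when $T=O(L/h)$.

**Lemma 2.** Let $\lambda,\nu^+,\nu^-$ be two-armed instances with a common finite support, where $\nu^+$ and $\nu^-$ have different best arms. Suppose $\mathrm{KL}(\lambda_a,\nu_a^\pm)\le D$ and $|\log(d\lambda_a/d\nu_a^\pm)|\le v$ for both arms. Then every algorithm has $p_e\ge\frac14e^{-TD-2v\sqrt T}$ on $\nu^+$ or on $\nu^-$.

*Proof.* Some output has probability at least $1/2$ under $\lambda$, and it is wrong for one of $\nu^\pm$. Under $\lambda$, the log-likelihood ratio against that instance is at most $TD$ plus a martingale of variance at most $Tv^2$. By Chebyshev's inequality, it exceeds $TD+2v\sqrt T$ with probability at most $1/4$. Change measure on the remaining event. ∎

Fix a finitely supported law $\mu$. For centered $f$, write $\mu^f=(1+f)\mu$, and let $\|f\|$ be the $L^2(\mu)$ norm. Given centered $f_+$ and $f_-$, set $u=(f_+-f_-)/2$ and
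$$\nu^+=(\mu^{tf_+},\mu^{-tf_+}),\qquad\nu^-=(\mu^{-tf_-},\mu^{tf_-}),\qquad\lambda=(\mu^{tu},\mu^{-tu}).$$
As $t\to0$, Taylor expansion shows that Lemma 2 applies with $v=O(t)$ and $D\sim t^2\|f_++f_-\|^2/8$. In each case below, arm 1 dominates in $\nu^+$ and arm 2 dominates in $\nu^-$.

*Known pair.* Let $\mu$ be uniform on $\{0,1\}$ and $f_+=f_-=(1,-1)$. Then $\nu^\pm$ are the two labelings of one pair. Both its separation and $D$ are asymptotic to $t^2/2$.

*Likelihood ratio order.* Let $\mu=(\varepsilon,1-2\varepsilon,\varepsilon)$ on $\{0,1,2\}$. Take the non-increasing functions $f_+=\mathbf 1_{\{0\}}-\varepsilon$ and $f_-=\varepsilon-\mathbf 1_{\{2\}}$. By Lemma 1(1), both separations are asymptotic to $t^2\varepsilon(1-\varepsilon)/2$, while $D\sim t^2\varepsilon/4$.

*Stochastic order.* Let $\mu$ be uniform on $\{1,\dots,M\}$ with $M$ even, and put $G(j)=\min(j,M-j)$. Define $f_+$ by letting $\sum_{i\le j}f_+(i)$ equal $G(j)$ for even $j$ and $0$ for odd $j$. Define $f_-$ with the parities exchanged. These partial sums are nonnegative, so both pairs are ordered. By Lemma 1(2), both separations are at least $t^2(1-2/M)^2/2$. Since $|f_++f_-|=1$, we have $D\sim t^2/8$.

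Fix $\eta>0$, and then take $\varepsilon$ small and $M$ large. For all small $h$, we can choose $t=O(\sqrt h)$ so that the separations are at least $h$ and $D\le(\rho+\eta)h$. Here $\rho=1,\frac12,\frac14$ in the three cases. By Lemma 2, error at most $\delta$ forces
$$L\le\log4+(\rho+\eta)Th+O(\sqrt{Th}).$$
Since $L\to\infty$ and $\eta$ is arbitrary, part (a) follows.

### D.2 Upper bound at all confidence levels

Below, $c$ and $C$ denote universal positive constants. Let $n=2^d-1$ be as large as possible with $2n\le T$, so that $T\le4n+2$.

Make $2n$ pulls, choosing each arm by a fair coin. Label arm 1 by $+1$ and arm 2 by $-1$. Sort the losses increasingly, breaking ties by time, and call the sorted labels $y_1,\dots,y_{2n}$. Put
$$\xi_i=\frac{y_i-y_{2n+1-i}}2,\qquad z_j=2^{-j/2}\sum_{2^j\le i<2^{j+1}}\xi_i,\qquad S=\sum_{j=0}^{d-1}z_j|z_j|.$$
Return arm 1 if $S>0$, and arm 2 otherwise. By symmetry, it suffices to bound $\mathbb P(S\le0)$ when $\nu_1\preceq_{\rm lr}\nu_2$.

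*The signal.* The losses $X_1,\dots,X_{2n}$, in time order, are i.i.d. from $(\nu_1+\nu_2)/2$. The conditional mean of a label is $r(X)$, where $r=d(\nu_1-\nu_2)/d(\nu_1+\nu_2)$. This function is non-increasing, with $\mathbb Er=0$ and $\mathbb Er^2\ge\mathbb E(1-\sqrt{1-r^2})\ge h$.

Condition on the losses. The labels are then independent, with means $r_1\ge\dots\ge r_{2n}$. The means $m_i$ of the $\xi_i$ are nonnegative and non-increasing. Let $a_j=\mathbb Ez_j$. Bounding each $m_i$ by the average over the preceding dyadic block gives $\sum_im_i^2\le3\|a\|^2$. Since $r_i\ge r_n\ge r_{2n+1-i}$ for $i\le n$,
$$Y:=\sum_{k=1}^n\big(r(X_{2k-1})-r(X_{2k})\big)^2\le2\sum_{i=1}^{2n}(r_i-r_n)^2\le8\sum_{i=1}^nm_i^2\le24\|a\|^2 .$$

*One block.* Each $\xi_i$ is a mixture of the constant 1, with weight $m_i$, and a symmetric variable. So $z_j=A+\Xi$, where $A\ge0$, $\mathbb EA=a_j$, and $\Xi$ is conditionally symmetric. Averaging $z|z|$ over $z=A\pm\Xi$ gives $A^2+\Xi^2$ if $|\Xi|\le A$, and $2A|\Xi|$ otherwise. Both are at least $A^2$. Hence $W=z_j|z_j|-a_j^2$ has $\mathbb EW\ge0$.

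The variable $\zeta=z_j-a_j$ is 1-sub-Gaussian, and $|W|\le2a_j|\zeta|+\zeta^2$. Thus $(\mathbb EW^4)^{1/2}\le C(1+a_j^2)$. For $0<s\le1/16$, we also have $2s|W|\le32s^2a_j^2+\zeta^2/4$. By Cauchy–Schwarz,
$$\mathbb Ee^{-sW}\le1+\tfrac{s^2}2\,\mathbb E\big[W^2e^{s|W|}\big]\le1+Cs^2(1+a_j^2)e^{16s^2a_j^2}\le e^{Cs^2(1+a_j^2)} .$$

*Conclusion.* Multiplying over the independent blocks gives, for $0<s\le c$,
$$\mathbb P(S\le0\mid X)\le e^{-s\|a\|^2/2+Cs^2d}\le e^{-sY/48+Cs^2d}.$$
The $n$ terms of $Y$ are i.i.d. in $[0,4]$, with mean at least $2h$. Using $e^{-x}\le1-x/2$ on $[0,1]$, we get $p_e\le e^{-snh/48+Cs^2d}$. Optimizing over $s$,
$$p_e\le\exp\big(-c\min\{nh,\ (nh)^2/d\}\big).$$
For $nh\ge e$, we have $d\le C(\log(1/h)+\log(nh))$. Therefore $p_e\le\delta$ once $nh\ge C(L+\sqrt{L\log(1/h)})$.

### D.3 Lower bound at all confidence levels

Give the algorithm $T$ samples from each arm. We use the standard inequalities
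$$\int\min(dA,dB)\ge\frac12\Big(\int\sqrt{dA\,dB}\Big)^2,\qquad\int\min(dA,dB)\ge\frac1{2(1+\chi^2(A,B))}.$$
Apply the first to the two labelings of a Bernoulli pair with separation $h$. It gives $\delta\ge\frac14(1-h)^{4T}$, so both $T_0$ and $T_{\rm lr}$ are at least $cL/h$.

It remains to treat $L\le D$, where now $D=\lfloor\log_4(1/(64h))\rfloor\asymp\log(1/h)$. Put $m=\lfloor\sqrt{D/L}\rfloor$ and $k=\lfloor D/m\rfloor$. Then $k\ge\sqrt{DL}/2$ and $k/m\le4L$.

Let $\mu$ be uniform on $(0,1)$, and let $e_j(x)=2^j(\mathbf 1\{x\le4^{-j}\}-4^{-j})$. These functions are centered and non-increasing. They satisfy $\|e_j\|^2\ge3/4$ and $0\le\langle e_i,e_j\rangle\le2^{-|i-j|}$.

Split $\{1,\dots,km\}$ into $k$ groups of size $m$. Independently pick one uniform index from each group, and let $f$ be the sum of the chosen $e_j$. With $t^2=16h/k$, we have $|tf|\le t2^{D+1}\le1$. Moreover $\mu^{tf}\preceq_{\rm lr}\mu$, with separation
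$$\tfrac12\int(\sqrt{1+tf}-1)^2\,d\mu\ge t^2\|f\|^2/12\ge h .$$

Suppose $s=Tt^2\le1/200$. Let $A$ be the average over $f$ of $(\mu^{tf})^{\otimes T}$, and let $B=\mu^{\otimes T}$. For an independent copy $f'$, the numbers $\langle e_i,f'\rangle$ lie in $[0,3]$ and sum to at most $3k$. Condition on $f'$, and use $e^x\le1+2x$ on $[0,1]$ in each group. This gives
$$1+\chi^2(A,B)=\mathbb E(1+t^2\langle f,f'\rangle)^T\le\mathbb Ee^{s\langle f,f'\rangle}\le e^{6sk/m}\le e^{0.12L}.$$
The overlap of $A\otimes B$ and $B\otimes A$ is at least $(\int\min(dA,dB))^2$. So some instance $(\mu^{tf},\mu)$ or $(\mu,\mu^{tf})$ has $p_e\ge\frac18e^{-0.24L}$. This exceeds $\delta$ when $\delta\le1/16$. Hence $T_{\rm lr}>k/(3200h)\ge\sqrt{DL}/(6400h)$. ∎

## E Reversing the Order of Two Arms (Proof of Theorem 4)

**Lemma 3.** Let $w\in(0,1)$ and $M=wP+(1-w)Q$. There are a non-increasing $\pi:\mathbb R\to[0,1]$ and probability laws $P',Q'$ such that:

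1. $w\,dP=\pi\,dP'$ and $(1-w)\,dQ=(1-\pi)\,dQ'$.
2. $\pi$ has the same law under $P'$, $Q'$ and $M$.
3. $\int_{(-\infty,x]}\phi(\pi)\,dP'\le\int_{(-\infty,x]}\phi(\pi)\,dQ'$ for all $x$ and all bounded measurable $\phi\ge0$.

*Proof.* Let $\eta=w\,dP/dM\in[0,1]$. Let $\pi$ minimize $\int(\eta-\pi)^2dM$ over bounded non-increasing functions. A minimizer with values in $[0,1]$ exists, by clipping and Helly's selection theorem.

For Lipschitz $\phi$ and small $|\varepsilon|$, the function $\pi+\varepsilon\phi(\pi)$ is non-increasing. Hence $\mathbb E_M[\eta\mid\pi]=\pi$. Perturbing instead by $\varepsilon\mathbf 1_{(-\infty,x]}$ with $\varepsilon>0$ gives $\int_{(-\infty,x]}(\eta-\pi)\,dM\le0$.

Set $dP'=(\eta/\pi)\,dM$ and $dQ'=((1-\eta)/(1-\pi))\,dM$, with $0/0=1$. Parts 1 and 2 follow from $\mathbb E_M[\eta\mid\pi]=\pi$.

For part 3, let $c=\pi(x)$. The half-line is the disjoint union of $\{\pi>c\}$ and $S=(-\infty,x]\cap\{\pi=c\}$. The first set contributes equally to both sides, and $\eta-\pi$ integrates to zero on it. If $0<c<1$, then
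$$P'(S)-Q'(S)=\frac{1}{c(1-c)}\int_S(\eta-\pi)\,dM\le0 .$$
If $c\in\{0,1\}$, both laws equal $M$ on $S$. ∎

To prove Theorem 4, assume $h=h(P,Q)<1$ and take $w=1/2$. Put $g=\sqrt{(1-\pi)/\pi}$ and $\rho=2\int\sqrt{\pi(1-\pi)}\,dM$. Using clipped versions of $g$ in the definition of $h$, parts 1 and 2 give $1-h\le\rho$.

Let $\lambda_1$ and $\lambda_2$ have density $2\sqrt{\pi(1-\pi)}/\rho$ with respect to $P'$ and $Q'$, respectively. Then $\lambda_2\preceq\lambda_1$ by part 3. Also, $d\lambda_1/dP=g/\rho$ and $d\lambda_2/dQ=1/(g\rho)$. By part 2, $\log g$ has the same finite mean under $\lambda_1$ and $\lambda_2$, so
$$\mathrm{KL}(\lambda_1,P)+\mathrm{KL}(\lambda_2,Q)=-2\log\rho\le-2\log(1-h).$$

If $\lambda_1\ne\lambda_2$, the algorithm returns arm 2 on $\lambda$ with probability tending to one. This is an error on $(P,Q)$. If $\lambda_1=\lambda_2$, some output has probability at least $1/2$, and it is an error on $(P,Q)$ or on $(Q,P)$.

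In either case, consider the first $T$ samples of both arms. By the law of large numbers, their log-likelihood ratio is at most $-2T\log\rho+o(T)$, with $\lambda$-probability tending to one. Changing measure proves the theorem. ∎

## F Sample Complexity (Proof of Theorem 5 and Corollary 1)

By definition, $J$ is homogeneous and non-decreasing in $(u,v)$. It vanishes if $uv=0$.

**Lemma 4.** For $u,v>0$ and $w=u/(u+v)$, the infimum defining $J$ is attained, and
$$J(P,Q;u,v)=\max_{\pi}\ u\,P\log\frac\pi w+v\,Q\log\frac{1-\pi}{1-w}, \tag{2}$$
over non-increasing $\pi:\mathbb R\to[0,1]$. In particular, $Z_{ba}=J(\hat\nu_b,\hat\nu_a;N_b,N_a)$. Moving $P$ and $Q$ by at most $\kappa\le1/4$ in Kolmogorov distance changes $J$ by at most $(u+v)\,\omega(\kappa)$, where $\omega(\kappa)=\kappa\log(1/\kappa)-\log(1-2\kappa)$.

*Proof.* For $f\ge0$, we have $P\log f\le\mathrm{KL}(P,P')+P'f-1$. So the expression in (2) is at most
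$$u\,\mathrm{KL}(P,P')+v\,\mathrm{KL}(Q,Q')+(u+v)(P'\pi-Q'\pi).$$
The last term is nonpositive if $Q'\preceq P'$. The triple in Lemma 3 is feasible and gives equality.

For continuity, replace $\pi$ by $\kappa+(1-2\kappa)\pi$. This loses at most $-(u+v)\log(1-2\kappa)$. Both integrands are then monotone, with oscillation at most $\log(1/\kappa)$. So each integral moves by at most $\kappa\log(1/\kappa)$. ∎

If the arm distributions are distinct, some $b$ has $\nu_a\not\preceq\nu_b$ for all $a\ne b$. Since the infimum is attained, $I(\nu)>0$.

**Soundness.** For each dominated arm $b$, fix an arm $a$ that dominates it. For fixed sample sizes with sum $N$, Theorem 1(a) with $\theta=m/(m+1)$ gives
$$\mathbb P(Z_{ba}\ge\gamma(N))\le\frac{\delta}{K(N+1)^3}.$$
Sum over $b$, over the $N-1$ ways to split $N$, and over $N\ge2$. The total is at most $\delta$.

**Upper bound.** Let $I=I(\nu)>0$ and $0<\varepsilon<I/4$, and choose $\kappa$ with $\omega(\kappa)\le\varepsilon$. Let $n_0$ be the least sample size from which every arm's empirical law stays within $\kappa$ of its true law. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb P(n_0>n)\le2K\sum_{j\ge n}e^{-2j\kappa^2}$. By step $s$, the algorithm has made at most $s(1+K/m)+K(m+1)$ pulls.

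Suppose $n_0\le m$. Monotonicity of $J$ and three applications of Lemma 4 give
$$Z_{\hat ba}\ge s(I-3\varepsilon-1/m)\qquad\text{for all }a\ne\hat b\text{ and all }s.$$
Since $\gamma(N)=(1+o(1))L$ for $N=O(L)$, the algorithm stops by step $\lceil L/(I-4\varepsilon)\rceil$ when $L$ is large.

In general, let $(b,w)$ attain $I$ to within $\varepsilon$. For $s\ge mn_0$, every count is at least $s/m\ge n_0$, so $Z_{ba}\ge sI/(2m)$ for all $a\ne b$. If also $s\ge L^2$ and $L$ is large, this exceeds the threshold. Thus $\tau=O(L^2+mn_0)$ always, and $\mathbb E[\tau;\,n_0>m]\to0$. Letting $\varepsilon\to0$ gives $\limsup\mathbb E\tau/L\le1/I$.

**Lower bound.** Fix $I'>I(\nu)$ and $\varepsilon\in(0,1)$, and put $t=(1-\varepsilon)L/I'$. Choose an integer $G$ with $(1+K/G)I(\nu)<I'$. Consider the finitely many vectors $w$ whose entries are positive multiples of $1/G$ and sum to at most $1+K/G$. If $\tau\le t$, the final counts are coordinatewise at most $tw$ for one of them.

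Fix such a $w$ and an arm $b$. By the definition of $I$, there is an instance $\lambda$ with $\lambda_a\preceq\lambda_b$ for some $a\ne b$, and
$$\sum_iw_i\,\mathrm{KL}(\nu_i,\lambda_i)<I'.$$
Mix a small atom at 0 into $\lambda_a$, and an equal atom at 1 into $\lambda_b$. This preserves the strict inequality and makes $b$ dominated.

Let $A$ be the event that the algorithm returns $b$ with counts at most $tw$. It depends only on the algorithm's randomness and the first $\lfloor tw_i\rfloor$ samples of each arm $i$. Let $\Lambda$ be the log-likelihood ratio of $\nu$ against $\lambda$ on those samples. Soundness and the law of large numbers give
$$\mathbb P_\nu(A)\le\mathbb P_\nu(\Lambda>tI')+e^{tI'}\delta\to0 .$$
Summing over $(b,w)$ yields $\mathbb P_\nu(\tau\le t)\to0$. Now let $\varepsilon\to0$ and $I'\downarrow I(\nu)$. This also covers $I(\nu)=0$. ∎

**Proof of Corollary 1.** Only the dominant arm $b$ contributes to $I$. For $P=\nu_b$ and $Q=\nu_a$, put $M=wP+(1-w)Q$. The pointwise maximizer $w\,dP/dM$ in (2) is already non-increasing. Hence $J=u\,\mathrm{KL}(P,M)+v\,\mathrm{KL}(Q,M)$, and for every $\vartheta$,
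$$u\,\mathrm{KL}(P,R_\vartheta)+v\,\mathrm{KL}(Q,R_\vartheta)=J+(u+v)\,\mathrm{KL}(M,R_\vartheta).$$
Take $\vartheta$ to be the $w$-weighted average of the two parameters. The first-order terms in $dM/dR_\vartheta-1$ cancel, leaving $O(t^2)$ in $L^2(R_\vartheta)$, uniformly in $w$. Thus $\mathrm{KL}(M,R_\vartheta)\le\chi^2(M,R_\vartheta)=O(t^4)$, and so $0\le I_{\rm fam}-I=O(t^4)$. Since $I_{\rm fam}$ is of order $t^2$, the result follows. ∎
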